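\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{bm,float,amssymb,mathtools,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qd}{Q_{\mathrm{det}}}
\newcommand{\Qr}{Q_{\mathrm{rms}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\error}{error}

\title{Learning Halfspaces With Membership Queries:\\ The Second-Order Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{ABSTRACT}
A learner with membership queries may ask for the label of any point. We study how many labels it needs to learn a homogeneous halfspace in $\R^n$ to error $\epsilon$ under the uniform distribution. Kelner showed that $O(n(\log n+\log 1/\epsilon))$ labels suffice on every run. We prove that for all $n\ge2$ and $\epsilon\le1/6$ the optimal number is
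\[(n-1)\log_2\frac1{\pi\epsilon}+c\,n+O(1),\qquad \frac18\le c=c(n,\epsilon)\le2.8 .\]
For small $\epsilon$ we reduce the upper constant to $1.048$. For randomized learners with root-mean-square error $\epsilon$ we reduce it to $0.255$, while the lower constant $1/8$ still applies. In particular, no algorithm attains the sphere-counting bound: membership queries cost $\Theta(n)$ more labels than arbitrary yes/no questions.

\section{INTRODUCTION}
Active learning tries to save labels by letting the learner decide which points are labeled. Its most permissive setting is \textbf{membership query synthesis}, in which the learner constructs these points itself. For a homogeneous halfspace, each query reveals on which side of a chosen hyperplane the unknown normal vector lies.

A label carries at most one bit, so counting spherical caps shows that about $(n-1)\log_2\frac1{\pi\epsilon}$ labels are necessary. Kelner \cite{Kelner} gave a deterministic algorithm whose analysis yields about $4.82\,n\log_2(\sqrt n/\epsilon)+O(n)$ labels. The order $n\log(1/\epsilon)$ is known to be achievable by randomized algorithms \cite{BL,Tao}. We ask a finer question: how many labels are needed \emph{beyond} the counting bound?

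We make three contributions.
\begin{enumerate}
\item We give a simple deterministic algorithm that uses at most $(n-1)(\lceil\log_2 1/\epsilon\rceil+\frac17)+1$ labels. Compared with \cite{Kelner}, the $n\log n$ term disappears and the leading constant is optimal, and the guarantee still holds on every run.
\item For small $\epsilon$ and large $n$ we bring the excess over the counting bound down to $1.048$ labels per dimension in the worst case, and to $0.255$ labels per dimension for root-mean-square error.
\item We prove that under either criterion an excess of $1/8$ of a label per dimension is unavoidable. To our knowledge this is the first lower bound for the problem that exceeds the counting bound by a linear term. It settles the order of the second term of the label complexity. For root-mean-square error it determines the coefficient of that term to within $0.13$.
\end{enumerate}

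\section{RELATED WORKS}

\subsection*{ACTIVE LEARNING OF HALFSPACES}
Selective sampling achieves a logarithmic dependence on $1/\epsilon$ with high probability \cite{DKM,BL}, and so do adaptive one-bit measurements with thresholds \cite{BFNPW}. Hopkins et al.\ \cite{HKLM} give nearly optimal membership query learners for arbitrary distributions. The lower bounds we know of for our problem rest on packing or covering the sphere \cite{KMT,DKM}; see \cite{KNW} for a recent account.

Two earlier algorithms are closest to ours. Chen, Hassani and Karbasi \cite{CHK} reduce the problem to $n-1$ planar binary searches arranged in a binary tree. Their error bound grows by a factor $5(n-1)$ over the tree, so their analysis gives $(n-1)\log_2(n/\epsilon)+O(n)$ labels. Our first algorithm uses their reduction. What we add is a precision that depends on the level of the tree, and an analysis in which squared errors are added over levels.

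Tao et al.\ \cite{Tao} study the same geometric problem as estimation of a gradient direction from comparisons. They state a bound of $O(n\log 1/\epsilon)$, and the count in their proof is $n\log_2(1/\epsilon)+O(n)$. Their algorithm needs a random rotation and succeeds with probability $2/3$. The recent deterministic method of Scheinberg and Xiong \cite{SX} for that setting uses $O(n\log(n/\epsilon))$ comparisons.

\subsection*{QUANTIZATION AND GAUSSIAN SIDE INFORMATION}
A membership query algorithm is a tree-structured vector quantizer whose splits are hyperplanes. Our constant $0.2546\ldots=\frac12\log_2\frac{\pi e}{6}$ is the classical Gish--Pierce loss of cubic cells, and the random shift in our second algorithm is standard subtractive dithering; see \cite{GN} for both. Recursive polar coordinates have been used for quantization in \cite{PolarQuant}.

Our lower bound conditions on a noisy copy of the target. This device comes from Eldan's stochastic localization \cite{Eldan}, in the form described in \cite{EM}. The function $g$ used below is the Fisher information of a one-bit Gaussian measurement, which plays a similar role in the lower bounds of Kipnis and Duchi \cite{KD} for mean estimation.

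\section{PRELIMINARIES AND NOTATION}
Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\bm e_1,\dots,\bm e_n$ is the standard basis. The unit sphere of $\R^m$ is $S^{m-1}$, and $|S^{m-1}|$ is its surface area. We write $\log$ for the base $2$ logarithm, $\ln$ for the natural one, and $\ln_+=\max(\ln,0)$. The binary entropy $H$, differential entropy $h$ and mutual information $I$ are measured in nats. For an event $A$ we write $\E[Z;A]=\E[Z1_A]$.

The target is a vector $\bm w^*\in S^{n-1}$. Querying $\bm x\ne0$ returns a label $y\in\{-1,1\}$ with $y(\bm w^*\cdot\bm x)\ge0$; ties may be broken arbitrarily. Queries can always be rescaled to unit length. The learner returns a unit vector $\bm v$. As in \cite{Kelner}, the data is uniform on $S^{n-1}$, so that
\[\error(\bm v)=\angle(\bm v,\bm w^*)/\pi .\]

\begin{definition*}
$\Qd(n,\epsilon)$ is the least $Q$ such that some deterministic learner, using at most $Q$ labels, has $\error(\bm v)\le\epsilon$ for every target. $\Qr(n,\epsilon)$ is the least $Q$ such that some randomized learner, using at most $Q$ labels, has $\E[\error(\bm v)^2]\le\epsilon^2$ for every target.
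\end{definition*}

Clearly $\Qr\le\Qd$. We compare both quantities with
\[L(n,\epsilon)=(n-1)\log\frac1{\pi\epsilon}.\]

\section{ALGORITHM}
The basic step is a search for an angle in a plane. Let $\bm u,\bm u'$ be orthonormal and write $(\bm w^*\cdot\bm u,\ \bm w^*\cdot\bm u')=r(\cos\phi,\sin\phi)$ with $r\ge0$. Then
\begin{equation}\label{plane}
\bm w^*\cdot(-\sin t\,\bm u+\cos t\,\bm u')=r\sin(\phi-t).
\end{equation}
Hence, if $\phi$ is known to lie in an interval of length at most $\pi$, one label compares it with any interior point $t$. Binary search then finds a closed subinterval containing $\phi$. If $r=0$ the angle is arbitrary, and we take it to lie in the subinterval found.

The first algorithm merges vectors in pairs. Later rounds contain fewer merges, so they can afford a higher precision.

\medskip
\begin{algorithm}[H]
\caption{Pairwise Merging}\label{alg1}
\KwIn{$\epsilon$, and an orthonormal list (by default $\bm e_1,\dots,\bm e_n$)}
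Query each vector of the list and multiply it by its label\;
\For{$\ell=1,2,\dots$, as long as the list has more than one vector}{
Set $q_\ell=\lceil\log 1/\epsilon\rceil-1+\lfloor(\ell-1)/3\rfloor$\;
Split the list into pairs, leaving at most one vector unpaired\;
For each pair $\bm u,\bm u'$, halve $[0,\pi/2]$ a total of $q_\ell$ times using \eqref{plane}, let $t$ be the midpoint of the last interval, and replace the pair by $\cos t\,\bm u+\sin t\,\bm u'$\;
}
\Return the remaining vector
\end{algorithm}
\medskip

The second algorithm first treats blocks of $m$ coordinates more economically, using two procedures that are specified in Lemmas \ref{box} and \ref{cube}. \textsc{Box} confines the direction of a block to a box, in such a way that each label essentially halves the volume. \textsc{Cube} cuts this box down to a cube of prescribed side. It uses slanted cuts, which avoid the loss caused by rounding every side to a power of two. The parameter $\kappa$ is $1$ for the deterministic version and $3$ for the randomized one.

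\medskip
\begin{algorithm}[H]
\caption{Block Refinement}\label{alg2}
\KwIn{$\epsilon$, a block size $m\ge3$, and $\kappa\in\{1,3\}$}
Set $\theta_1=\pi\epsilon\sqrt{\kappa(1-2/m)}$ and $\Delta=2\theta_1/\sqrt m$\;
Form $\lfloor n/m\rfloor$ disjoint blocks of $m$ coordinates\;
In each block $B$ run \textsc{Box}, and then \textsc{Cube} with side $\Delta$ (randomized if $\kappa=3$), to obtain a unit vector $\bm v_B$ supported on $B$\;
\Return the output of Algorithm \ref{alg1}, run with accuracy $\epsilon/\sqrt m$ on the vectors $\bm v_B$ and the $\bm e_i$ that belong to no block
\end{algorithm}

\section{LABEL BOUND ANALYSIS}

\begin{theorem}[Two-Term Label Bound]\label{main}
Let $n\ge2$ and $0<\epsilon\le1/6$.
\begin{enumerate}
\item[(a)] For every target, Algorithm \ref{alg1} has error at most $\epsilon$ and uses at most
\[(n-1)\Big(\Big\lceil\log\frac1\epsilon\Big\rceil+\frac17\Big)+1\ \le\ L(n,\epsilon)+2.8\,n\]
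labels.
\item[(b)] For every $\zeta>0$ there are $\epsilon_0>0$ and $C$, depending only on $\zeta$, such that for $\epsilon\le\epsilon_0$
\begin{align*}
\Qd(n,\epsilon)&\le L(n,\epsilon)+\Big(\frac12\log\frac{\pi e}{2}+\zeta\Big)n+C,\\
\Qr(n,\epsilon)&\le L(n,\epsilon)+\Big(\frac12\log\frac{\pi e}{6}+\zeta\Big)n+C.
\end{align*}
Here $\frac12\log\frac{\pi e}{2}<1.048$ and $\frac12\log\frac{\pi e}{6}<0.255$.
\item[(c)] $\displaystyle \Qd(n,\epsilon)\ge\Qr(n,\epsilon)\ge L(n,\epsilon)+\frac{n-1}{8}-1$.
\end{enumerate}
\end{theorem}

We first prove three lemmas for the upper bounds, then three for the lower bound, and then the theorem.

\subsection*{LEMMAS FOR THE UPPER BOUNDS}

\begin{lemma}\label{merge}
Run Algorithm \ref{alg1} with $\epsilon\le1/6$ on $k\ge1$ orthonormal vectors, and let $P$ be the orthogonal projection onto their span. It uses at most $(k-1)(\lceil\log1/\epsilon\rceil+\frac17)+1$ labels, and returns a unit vector $\bm v$ with $\bm w^*\cdot\bm v\ge\cos(\pi\epsilon)\|P\bm w^*\|$.
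\end{lemma}

\begin{proof}
The list stays orthonormal, and after the first step all its vectors have nonnegative inner product with $\bm w^*$. For a pair with this property $\phi\in[0,\pi/2]$, so in round $\ell$ we get
\[|\phi-t|\le\delta_\ell:=\frac\pi4\,2^{-q_\ell}\le\frac{\pi\epsilon}{2}\,2^{-\lfloor(\ell-1)/3\rfloor}.\]
The merged vector has inner product $r\cos(\phi-t)\ge r\cos\delta_\ell\ge0$ with $\bm w^*$, so the property persists. Moreover, the sum of $(\bm w^*\cdot\bm u)^2$ over the list retains at least a fraction $\cos^2\delta_\ell$ of its value in round $\ell$. Therefore $\bm w^*\cdot\bm v\ge\|P\bm w^*\|\prod_\ell\cos\delta_\ell$. We have
\[\sum_\ell\delta_\ell^2\le\frac{(\pi\epsilon)^2}{4}\cdot3\sum_{j\ge0}4^{-j}=(\pi\epsilon)^2 .\]
On $[0,\pi^2/4)$ the function $-\ln\cos\sqrt x$ is a power series with nonnegative coefficients and no constant term. It is thus increasing and superadditive, which gives $\prod_\ell\cos\delta_\ell\ge\cos(\pi\epsilon)$.

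There are $k-1$ merges in all. Of these, $\lceil k/2^j\rceil-1\le(k-1)/2^j$ take place after round $j$. Since $q_\ell$ increases by one after rounds $3,6,9,\dots$, the number of labels is at most
\[k+(k-1)(\lceil\log1/\epsilon\rceil-1)+(k-1)\sum_{j\ge1}8^{-j},\]
which is the stated bound.
\end{proof}

\begin{lemma}[\textsc{Box}]\label{box}
For each $m\ge2$ there is a deterministic procedure that makes a fixed number $N_0$ of queries to an unknown nonzero $\bm w\in\R^m$, and returns an orthonormal basis $\bm u,\bm b_1,\dots,\bm b_{m-1}$ and numbers $a_1,\dots,a_{m-1}>0$ such that
\[\bm w\cdot\bm u>0,\qquad \frac{|\bm w\cdot\bm b_k|}{\bm w\cdot\bm u}\le\frac{a_k}2,\qquad 2^{N_0}\prod_k a_k\le2|S^{m-1}|.\]
The last inequality holds for every sequence of labels.
\end{lemma}

\begin{proof}
For $1\le k\le m-1$ let $Z_k=\int_{-\pi/2}^{\pi/2}(\cos\phi+\eta)^{k-1}d\phi$. At $\eta=0$, spherical coordinates give $2\prod_kZ_k=|S^{m-1}|$. Fix $\eta>0$ with $2\prod_kZ_k\le\frac32|S^{m-1}|$, and let $N$ be a large integer.

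Query $\bm e_1$ and choose $\bm u_1=\pm\bm e_1$ with $\bm w\cdot\bm u_1\ge0$. For $k=1,\dots,m-1$, divide $[-\pi/2,\pi/2]$ into $2^N$ intervals of equal mass under $(\cos\phi+\eta)^{k-1}d\phi$. Using $N$ labels, find one that contains the angle of $\bm w$ in the plane of $\bm u_k,\bm e_{k+1}$. Let $t_k$ be its midpoint and $\ell_k$ its length, and set
\[\bm u_{k+1}=\cos t_k\,\bm u_k+\sin t_k\,\bm e_{k+1},\qquad \bm b_k=-\sin t_k\,\bm u_k+\cos t_k\,\bm e_{k+1}.\]
Then $\bm w\cdot\bm u_{k+1}\ge0$ and $|\bm w\cdot\bm b_k|\le\tan(\ell_k/2)\,\bm w\cdot\bm u_{k+1}$. Put $\bm u=\bm u_m$ and $N_0=1+N(m-1)$.

The densities are continuous and bounded away from zero. So as $N\to\infty$ we have, uniformly over the intervals, $\ell_k\to0$ and
\[2\tan(\ell_k/2)(\cos t_k+\eta)^{k-1}=(1+o(1))\,2^{-N}Z_k .\]
Take $N$ so large that always $\tan(\ell_k/2)\le\eta$. From $\bm u_k=\cos t_k\,\bm u_{k+1}-\sin t_k\,\bm b_k$ we get $\bm w\cdot\bm u_k\le(\cos t_k+\eta)\,\bm w\cdot\bm u_{k+1}$. Hence $|\bm w\cdot\bm b_k|\le\frac{a_k}2\,\bm w\cdot\bm u$, where
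\[a_k=2\tan(\ell_k/2)\prod_{j=k+1}^{m-1}(\cos t_j+\eta).\]
As $\bm w\neq0$, this forces $\bm w\cdot\bm u>0$. Finally,
\[2^{N_0}\prod_ka_k=2^{N_0}\prod_k2\tan(\ell_k/2)(\cos t_k+\eta)^{k-1}=(1+o(1))\,2\prod_kZ_k,\]
which is at most $2|S^{m-1}|$ for large $N$.
\end{proof}

After \textsc{Box}, the vector $\bm z\in\R^{m-1}$ with $z_k=(\bm w\cdot\bm b_k)/(\bm w\cdot\bm u)$ lies in a known box. Querying $\sum_kc_k\bm b_k-t\bm u$ compares $\bm c\cdot\bm z$ with $t$. We call this an \emph{affine comparison}.

\begin{lemma}[\textsc{Cube}]\label{cube}
Let $R\subset\R^d$ be a box with positive sides. For all sufficiently small $\Delta>0$ there is a deterministic procedure that makes at most $\log(4\vol(R)/\Delta^d)$ affine comparisons, whatever the answers, and for every $\bm z\in R$ returns $\hat{\bm z}$ with $\|\bm z-\hat{\bm z}\|^2\le d\Delta^2/4$. A randomized version has the same guarantees and also $\E\|\bm z-\hat{\bm z}\|^2=d\Delta^2/12$.
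\end{lemma}

\begin{proof}
Fix $\eta>0$ with $(1+2\eta)^{2d}\le2$. We maintain an orthonormal coordinate system, and for each coordinate of $\bm z$ an interval containing it. Let $\Pi$ be the product of the lengths of these intervals, multiplied by $2$ to the number of comparisons made. Initially $\Pi=\vol(R)$, and halving an interval does not change $\Pi$.

We \emph{finish} the coordinates one at a time. Take two unfinished coordinates $x,y$, with intervals of lengths $a,b$. Halve the first interval until $a\le\eta b$, and suppose for now that $\Delta\le\eta a$. As $\phi$ ranges over $[0,\pi/3]$, the value $1/\cos\phi$ ranges over $[1,2]$. So we can choose $\phi\in[0,\pi/3]$ and an integer $j\ge1$ with
\[(1+2\eta)\,a/\cos\phi=2^j\Delta .\]
Replace $x,y$ by $x'=x\cos\phi+y\sin\phi$ and $y'=-x\sin\phi+y\cos\phi$. The coordinate $y'$ lies in a known interval of length
\[b\cos\phi+a\sin\phi\le(1+2\eta)\,b\cos\phi .\]
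Halve this interval until its length is at most $\eta a$. Now $x'=(x+y'\sin\phi)/\cos\phi$ lies in a known interval of length at most $(1+\eta)a/\cos\phi\le(2^j-1)\Delta$. Declare $x'$ finished, and count its length in $\Pi$ as $2^j\Delta$. The factors $\cos\phi$ cancel, so this step multiplies $\Pi$ by at most $(1+2\eta)^2$.

After $d-1$ steps one unfinished coordinate remains, with an interval of some length $a$. Again suppose $\Delta\le\eta a$. Count its length as $2^j\Delta$, where $a+\Delta\le2^j\Delta<2(a+\Delta)$. We now have
\[\Pi\le2(1+2\eta)^{2d}\vol(R)\le4\vol(R).\]
During each step, all unfinished lengths remain at least $\eta^2/4$ times the shortest unfinished length at the start of that step. So all the conditions $\Delta\le\eta a$ hold if $\Delta$ is at most $\eta(\eta^2/4)^d$ times the shortest side of $R$.

Each coordinate now lies in a known interval $[c,c+(2^j-1)\Delta]$. Let $U=0$ in the deterministic version, and let $U$ be uniform on $[0,1]$ in the randomized one. Halve $[c-U\Delta,\ c-U\Delta+2^j\Delta]$ a total of $j$ times and output the midpoint. The error in this coordinate is at most $\Delta/2$. For random $U$ it is uniform on $[-\Delta/2,\Delta/2]$, with mean square $\Delta^2/12$. The total number $N$ of comparisons satisfies $2^N\Delta^d=\Pi\le4\vol(R)$.
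\end{proof}

\subsection*{LEMMAS FOR THE LOWER BOUND}
The idea is to give an observer a noisy copy $\bm Y$ of the target, with noise comparable to the final error. An accurate learner's labels must carry almost $L(n,\epsilon)$ bits about $\bm Y$. They must also reduce the observer's own mean squared error by a constant factor. We show that a hyperplane cut cannot do the second job without giving up part of its bit on the first.

Let $G$ be a standard normal variable and $\varphi$ its density. For $0<p<1$ define $x_p$ by $\Pr(G>x_p)=p$, and put
\[g(p)=\frac{\varphi(x_p)^2}{p(1-p)},\qquad g(0)=g(1)=0,\qquad \psi(p)=g(p)-\frac76H(p).\]
Both functions are symmetric under $p\mapsto1-p$. We rely on two classical results.

\begin{theorem}[Pr\'ekopa \cite{Prekopa}]\label{prek}
If $F\ge0$ is log-concave on $\R^k\times\R^l$, then $\bm x\mapsto\int F(\bm x,\bm y)\,d\bm y$ is log-concave.
\end{theorem}

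\begin{theorem}[Caffarelli \cite{Caffarelli}, one-dimensional case]\label{caff}
If a probability density on $\R$ is a normal density of variance $\tau$ times a log-concave function, then it is the density of $F(G)$ for some nondecreasing $\sqrt\tau$-Lipschitz function $F$.
\end{theorem}

\begin{lemma}\label{drop}
Let $\bm Z$ have the law $N(\bm c,\tau\,\mathrm{Id})$ conditioned on a convex set of positive volume. Then $\Var(\bm e\cdot\bm Z)\le\tau$ for every unit vector $\bm e$. Moreover, for every event $A$ of probability $p$,
\[\E\big\|\E[\bm Z\mid1_A]-\E\bm Z\big\|^2\le\tau g(p).\]
\end{lemma}

\begin{proof}
By Theorem \ref{prek}, Theorem \ref{caff} applies to $\bm e\cdot\bm Z$, which therefore has the law of $F(G)$. With $G'$ an independent copy of $G$, its variance is $\frac12\E(F(G)-F(G'))^2\le\tau$.

For the second claim we may assume $0<p<1$. The left side equals $\|\Cov(1_A,\bm Z)\|^2/(p(1-p))$. Among events of probability $p$, an upper tail of $\bm e\cdot\bm Z$ has the largest covariance with $\bm e\cdot\bm Z$. Thus, for every unit vector $\bm e$,
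\[\Cov(1_A,\bm e\cdot\bm Z)\le\Cov(1_{G>x_p},F(G))\le\Cov(1_{G>x_p},\sqrt\tau\,G)=\sqrt\tau\,\varphi(x_p).\]
The second inequality holds because $1_{G>x_p}$ and $\sqrt\tau\,G-F(G)$ are both nondecreasing in $G$, and so have nonnegative covariance.
\end{proof}

\begin{lemma}\label{scalar}
For $0<p\le\frac12$ we have $\displaystyle\psi(p)\le-\frac p3+\frac56\,p\,\ln_+\frac1{10p}$.
\end{lemma}

\begin{proof}
Write $p=(1-t)/2$ and regard $x=x_p$ as a function of $t\in(-1,1)$. It is odd, with $x'=1/(2\varphi(x))$ and $x''=x(x')^2$. So its Taylor coefficients at $0$ are nonnegative. This is the series of $\sqrt2\,\mathrm{erf}^{-1}(t)$, which converges on $(-1,1)$, and
\[x^2=\frac\pi2t^2+\frac{\pi^2}{12}t^4+\frac{13\pi^3}{720}t^6+\cdots .\]
Since $(4\varphi(x)^2)''=2x^2-2$, we obtain
\[4\varphi(x)^2=\sum_{k\ge0}c_kt^{2k}=\frac2\pi-t^2+\frac\pi{12}t^4+\frac{\pi^2}{180}t^6+\frac{13\pi^3}{20160}t^8+\cdots,\]
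with $c_k\ge0$ for $k\ge2$. Letting $t\to1$ shows that $\sum_kc_k=0$, so $\nu_k:=-(c_0+\dots+c_k)\ge0$ for $k\ge1$. Dividing by $1-t^2=4p(1-p)$ gives
\begin{equation}\label{series}
g(p)=\frac2\pi-\sum_{k\ge1}\nu_kt^{2k}.
\end{equation}
Keeping the terms with $k\le4$, and rounding in the safe direction, we get
\[g(p)\le W(t):=0.63662-0.36338\,t^2-0.10158\,t^4-0.04674\,t^6-0.02675\,t^8 .\]

\emph{The range $\frac1{10}\le p\le\frac12$.} It suffices to show that
\[D(t)=\frac76H\Big(\frac{1-t}2\Big)-\frac{1-t}6-W(t)\]
is nonnegative on $[0,0.8]$. The second derivative of $H(\frac{1-t}2)$ is $-1/(1-t^2)\le-(1+t^2+t^4+t^6)$. Hence on this interval
\[D''(t)\le-0.43+0.06\,t^2+0.24\,t^4+0.34\,t^6<0 .\]
So $D$ is concave, and we only need to check the endpoints:
\begin{align*}
D(0)&>0.80867-0.16667-0.63662>0,\\
D(0.8)&>0.37926-0.03334-0.34571>0 .
\end{align*}

\emph{The range $p<\frac1{10}$.} Let $\lambda=\varphi(x)/p$. Then $g(p)/p=\lambda^2+g(p)$, and so
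\begin{equation}\label{tail}
\frac{\psi(p)}p-\frac56\ln\frac1p=(\lambda^2+2\ln p)+g(p)+\frac76\cdot\frac{(1-p)\ln(1-p)}p .
\end{equation}
Each of the three terms on the right is nondecreasing in $p\in(0,\frac12]$. For the first, $x$ decreases with $p$, and the derivative in $x$ is
\[-2\lambda(1+x\lambda-\lambda^2)=-2\lambda\Var(G\mid G>x)\le0 .\]
For the second, use \eqref{series}. For the third, use $\frac{(1-p)\ln(1-p)}p=-1+\sum_{k\ge1}\frac{p^k}{k(k+1)}$. So \eqref{tail} is at most its value at $p=\frac1{10}$, which by the first range is at most $-\frac13-\frac56\ln10$. This is the claim.
\end{proof}

The function $\psi$ is positive near $0$ and $1$, so the inequality $g\le\frac76H$ fails pointwise. The next lemma is the key step. It uses the convexity of both sides of a cut to show that very small conditional probabilities cannot dominate, unless the cut is unbalanced.

\begin{lemma}\label{cut}
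Let $\bm X$ be a standard Gaussian vector conditioned on a convex set of positive volume. Let $\bm Y=\bm X+s\bm G$, where $s>0$ and $\bm G$ is an independent standard Gaussian vector. Let $A$ be the event that $\bm X$ lies in a given halfspace, and let $p=\Pr(A\mid\bm Y)$. Then
\[I(1_A;\bm Y)+\frac67\,\E g(p)\le\ln2 .\]
\end{lemma}

\begin{proof}
Let $\bar p=\Pr(A)$. We may assume $0<\bar p<1$. Since $I(1_A;\bm Y)=H(\bar p)-\E H(p)$, we must show that
\begin{equation}\label{goal}
\E\psi(p)\le\frac76\big(\ln2-H(\bar p)\big).
\end{equation}
Let $f$ be the density of $\bm Y$, and let $f_A(\bm y)=f(\bm y)\Pr(A\mid\bm Y=\bm y)$. Each is the convolution of a Gaussian density with a multiple of a Gaussian density restricted to a convex set. So both are log-concave by Theorem \ref{prek}. It follows that $\min(f(\bm y),e^af_A(\bm y))$ is log-concave in $(a,\bm y)$. By Theorem \ref{prek} again,
\[M(a)=\int\min(f,e^af_A)\,d\bm y=\E\min(1,e^ap)\]
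is log-concave on $\R$. Its right derivative is $M'(a)=e^a\,\E[p;\,p<e^{-a}]$.

Put $\beta=\E[p;\,p<\frac12]$. Then $M'(\ln2)=2\beta$ and $M(\ln2)\ge\bar p+\beta$. As $0<M\le1$ and $M'/M$ is nonincreasing, for $a\ge\ln2$ we have
\[M'(a)\le\frac{M'(a)}{M(a)}\le\frac{2\beta}{\bar p+\beta}.\]
Consequently
\[\E\Big[p\,\ln_+\frac1{10p}\Big]=\int_{\ln10}^\infty e^{-a}M'(a)\,da\le\frac{\beta}{5(\bar p+\beta)} .\]
With $\delta=\frac12-\bar p$, Lemma \ref{scalar} now gives
\[\E[\psi(p);\,p<\tfrac12]\le-\frac\beta3+\frac{\beta}{6(\bar p+\beta)}=\frac{\beta(\delta-\beta)}{3(\bar p+\beta)} .\]
If $\delta\le0$, the right side is at most $0$. If $0<\delta\le\frac14$, it is at most $(\delta^2/4)/(3/4)=\delta^2/3$. If $\delta>\frac14$, it is at most $\delta/3\le4\delta^2/3$. In all cases it is at most $2\max(\delta,0)^2$.

The complement of $A$ is also a halfspace event, so in the same way $\E[\psi(p);\,p>\frac12]\le2\max(-\delta,0)^2$. Since $\psi(\frac12)<0$, we conclude that $\E\psi(p)\le2\delta^2$. Pinsker's inequality gives $2\delta^2\le\ln2-H(\bar p)$, and \eqref{goal} follows.
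\end{proof}

\subsection*{PROOF OF THE MAIN THEOREM}
Throughout, $\theta=\pi\epsilon$, and $\Theta$ is the angle between the output $\bm v$ and $\bm w^*$.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Apply Lemma \ref{merge} to the standard basis, and note that $\log\pi+1+\frac17<2.8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Fix $m$ and run Algorithm \ref{alg2}. \textsc{Box} has finitely many possible outputs. So once $\epsilon$ is small enough in terms of $m$, Lemma \ref{cube} applies to all of them.

Let $\bm w_B$ be the restriction of $\bm w^*$ to a block $B$. A query supported on $B$ is a query to $\bm w_B$. The vector $\bm v_B$ is the normalization of $\bm u+\sum_k\hat z_k\bm b_k$. If $\bm w_B\ne0$, then $\bm w_B$ is a positive multiple of $\bm u+\sum_kz_k\bm b_k$. The segment between these two points avoids the open unit ball, so projecting it radially to the sphere does not increase its length. Thus
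\[\alpha_B:=\angle(\bm v_B,\bm w_B)\le\|\bm z-\hat{\bm z}\| .\]
If $\bm w_B=0$, put $\alpha_B=0$. By Lemma \ref{cube}, in both versions $\alpha_B\le\theta_1$ on every run, and $\E\alpha_B^2\le\theta_1^2/\kappa=(1-\frac2m)\theta^2$.

Let $P$ be the projection onto the span of the list passed to Algorithm \ref{alg1}. By Lemma \ref{merge}, $\Theta\le\pi/2$ and
\[\sin^2\Theta\le1-\|P\bm w^*\|^2+\frac{\theta^2}m=\sum_B\|\bm w_B\|^2\sin^2\alpha_B+\frac{\theta^2}m .\]
In particular $\sin^2\Theta\le3\theta^2$ on every run. For $\epsilon$ small in terms of $m$ this implies $\Theta^2\le(1+\frac1m)\sin^2\Theta$, and so
\[\E\Theta^2\le\Big(1+\frac1m\Big)\Big(1-\frac1m\Big)\theta^2\le\theta^2 .\]
For $\kappa=1$ nothing is random, and this says $\Theta\le\theta$.

It remains to count labels. Stirling's bound $\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x$ gives $|S^{m-1}|\le\sqrt{2e}\,(2\pi e/m)^{(m-1)/2}$. By Lemmas \ref{box} and \ref{cube}, one block costs at most
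\begin{align*}
\log\frac{8|S^{m-1}|}{\Delta^{m-1}}&\le(m-1)\Big(\log\frac1{\theta_1}+\frac12\log\frac{\pi e}2\Big)+5\\
&=(m-1)\Big(\log\frac1\theta+\frac12\log\frac{\pi e}{2\kappa}\Big)+O(1).
\end{align*}
The final list has $n'=n-(m-1)\lfloor n/m\rfloor\le n/m+m$ vectors. By Lemma \ref{merge}, merging it costs at most $(n'-1)(\log\frac1\theta+O(\log m))+1$. The coefficients of $\log\frac1\theta$ add up to exactly $n-1$. So the total is at most
\[L(n,\epsilon)+\Big(\frac12\log\frac{\pi e}{2\kappa}+O\Big(\frac{\log m}m\Big)\Big)n+O(m\log m),\]
with absolute implied constants. Choosing $m$ large in terms of $\zeta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Consider a learner that uses at most $Q$ labels and has $\E\Theta^2\le\theta^2$ for every target. Let $\bm X$ be a standard Gaussian vector in $\R^n$, and take $\bm w^*=\bm X/\|\bm X\|$. By fixing the learner's random choices, we may assume that it is deterministic and that $\E\Theta^2\le\theta^2$ on average over $\bm X$. We may also assume that it always asks for exactly $Q$ labels $y_1,\dots,y_Q$.

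Write $T_t=(y_1,\dots,y_t)$ and $T=T_Q$. Ties have probability zero. Hence conditioning on a value of $T_t$ of positive probability amounts to conditioning $\bm X$ on a convex cone.

Put $d=n-1$ and $\sigma^2=n\theta^2/d$, so that $\sigma^2\le2(\pi/6)^2<\frac7{12}$. As $s$ goes from $0$ to $\infty$, the ratio $\sigma^2(1+s^2)/(\sigma^2+s^2)$ goes from $1$ to $\sigma^2$. Choose $s>0$ with
\begin{equation}\label{choice}
\frac{\sigma^2(1+s^2)}{\sigma^2+s^2}=\frac7{12}.
\end{equation}
Let $\bm Y=\bm X+s\bm G$ with $\bm G$ an independent standard Gaussian vector, and let $\tau=s^2/(1+s^2)$. Given $\bm Y$ and $T_t$, the law of $\bm X$ is $N(\bm Y/(1+s^2),\tau\,\mathrm{Id})$ conditioned on a convex cone.

For each value of $T$, fix an orthonormal basis whose first vector is the output $\bm v$. Let $(X_1,\bm X')$ and $(Y_1,\bm Y')$ be the coordinates of $\bm X$ and $\bm Y$ in this basis, with $\bm X',\bm Y'\in\R^d$. Then $\bm Y'-\bm X'$ has the law $N(0,s^2\mathrm{Id})$ and is independent of $(\bm X,T)$. Also, $\|\bm X\|$ is independent of $\bm w^*$, so
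\[\E\|\bm X'\|^2=n\,\E\sin^2\Theta\le d\sigma^2 .\]

\emph{Step 1: the labels carry information about $\bm Y$.} By Lemma \ref{drop}, $\Var(X_1\mid T)\le1$, and so $\Var(Y_1\mid T)\le1+s^2$. Moreover $\E\|\bm Y'\|^2\le d(\sigma^2+s^2)$. Gaussians maximize entropy for a given second moment, so
\[h(\bm Y\mid T)\le h(Y_1\mid T)+h(\bm Y')\le\frac12\ln\big(2\pi e(1+s^2)\big)+\frac d2\ln\big(2\pi e(\sigma^2+s^2)\big).\]
Subtracting this from $h(\bm Y)=\frac n2\ln(2\pi e(1+s^2))$ and using \eqref{choice}, we get
\begin{equation}\label{info}
I(T;\bm Y)\ge\frac d2\ln\frac{1+s^2}{\sigma^2+s^2}=\frac d2\ln\frac7{12\sigma^2}.
\end{equation}

\emph{Step 2: the labels improve the observer's estimate.} Let $\bm\mu_t=\E[\bm X\mid\bm Y,T_t]$. Then $\E\|\bm X-\bm\mu_0\|^2=n\tau$. Given $\bm Y$ and $T$, estimate $X_1$ by its conditional mean; by Lemma \ref{drop} the mean squared error is at most $\tau$. Estimate $\bm X'$ by $c\bm Y'$ with $c=\sigma^2/(\sigma^2+s^2)$; the mean squared error is at most
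\[(1-c)^2d\sigma^2+c^2ds^2=\frac{d\sigma^2s^2}{\sigma^2+s^2}=\frac7{12}\,d\tau .\]
The conditional mean does at least as well, so $\E\|\bm X-\bm\mu_Q\|^2\le\tau+\frac7{12}d\tau$.

Let $p_t=\Pr(y_t=1\mid\bm Y,T_{t-1})$. The martingale $\bm\mu_t$ has orthogonal increments. Applying Lemma \ref{drop} conditionally on $(\bm Y,T_{t-1})$, we get
\begin{equation}\label{gain}
\frac5{12}\,d\tau\le\sum_{t=1}^Q\E\|\bm\mu_t-\bm\mu_{t-1}\|^2\le\tau\sum_{t=1}^Q\E g(p_t).
\end{equation}

\emph{Step 3: each label pays for both.} Apply Lemma \ref{cut} conditionally on $T_{t-1}$ and average. This gives
\[I(y_t;\bm Y\mid T_{t-1})+\frac67\,\E g(p_t)\le\ln2 .\]
Sum over $t$, and use the chain rule together with \eqref{info} and \eqref{gain}:
\[Q\ln2\ge\frac d2\ln\frac7{12\sigma^2}+\frac5{14}d=d\ln\frac1\theta+d\Big(\frac5{14}-\frac12\ln\frac{12}7\Big)-\frac d2\ln\Big(1+\frac1d\Big).\]
Now $\frac5{14}-\frac12\ln\frac{12}7>0.0876>\frac18\ln2$, and $\frac d2\ln(1+\frac1d)\le\frac12<\ln2$. Dividing by $\ln2$ gives $Q\ge L(n,\epsilon)+d/8-1$.
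\end{proof}

\begin{remark}
Let $\mathcal N$ be the least number of caps of angular radius $\theta=\pi\epsilon$ that cover $S^{n-1}$. A deterministic learner that may ask arbitrary yes/no questions about $\bm w^*$ needs exactly $\lceil\log\mathcal N\rceil$ of them. For $\theta\le\pi/6$, the volume bound and the covering theorem of \cite{BW} give $\log\mathcal N=(n-1)\log\frac1{\sin\theta}+O(\log n)$, uniformly in $\theta$. In this range $0\le\log(\theta/\sin\theta)<0.067$. So Theorem \ref{main} yields
\[0.058\,n-O(\log n)\le\Qd(n,\epsilon)-\log\mathcal N\le2.8\,n+O(\log n)\]
for all $\epsilon\le1/6$. The restriction to membership queries therefore costs $\Theta(n)$ labels, however small $\epsilon$ is.
\end{remark}

\begin{remark}
For $n=1024$ and $\epsilon=2^{-10}$, Algorithm \ref{alg1} uses exactly $10{,}374$ labels, and part (c) shows that at least $8{,}668$ are necessary. The bound in \cite{Kelner} evaluates to about $74{,}000$. A query in round $\ell$ has at most $2^\ell$ nonzero coordinates, so with sparse vectors Algorithm \ref{alg1} takes $O(n\log n\log(n/\epsilon))$ real operations.
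\end{remark}

\section{CONCLUSION}
Learning a homogeneous halfspace with membership queries takes $(n-1)\log_2\frac1{\pi\epsilon}+\Theta(n)$ labels, and a simple deterministic algorithm achieves this. For small $\epsilon$ and large $n$, the coefficient of the second term lies between $0.125$ and $1.048$ for worst-case error, and between $0.125$ and $0.255$ for root-mean-square error. We have not determined either coefficient exactly. We also leave open whether the lower bound extends to learners that may fail completely with constant probability.

\section{Appendix}
\subsection*{Label bound under a margin assumption}
For distributions of radius $R$ and margin $\gamma$, Kelner \cite{Kelner} obtains zero error from $O(n(\log n+\log R+\log\frac1\gamma))$ labels. The $n\log n$ term can be removed here too.

\begin{lemma}
Let the labels be given by a unit vector $\bm w^*$. Suppose that under the data distribution, almost surely $\|\bm x\|\le R$ and $y(\bm w^*\cdot\bm x)\ge\gamma>0$. Then Algorithm \ref{alg1} with $\epsilon=\gamma/(6R)$ has generalization error $0$ and uses at most $(n-1)\log(R/\gamma)+4n$ labels.
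\end{lemma}

\begin{proof}
Since $\gamma\le R$, we have $\epsilon\le1/6$. By Lemma \ref{merge}, the output satisfies $\|\bm v-\bm w^*\|\le\angle(\bm v,\bm w^*)\le\pi\gamma/(6R)$. So almost surely
\[y(\bm v\cdot\bm x)\ge\gamma-R\|\bm v-\bm w^*\|\ge\Big(1-\frac\pi6\Big)\gamma>0 .\]
The label bound follows from the same lemma, because $\log6+1+\frac17<4$.
\end{proof}

\end{document}
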